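# A counting proof of the greedy approximation scheme for single-demand facility location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung and Williamson (2017) showed that their greedy algorithm $G_k$ for the single-demand facility location problem has approximation ratio $\frac{k+1}{k}$ and takes $O(n^k\log n)$ time on $n$ facilities. This note gives a shorter proof, for the same algorithm and every $k\ge1$. We show that a solution which beats the algorithm by $\Delta>0$ must open at least $k$ facilities, each with opening cost at least $\Delta$.

*Keywords:* Facility location; Approximation scheme; Greedy algorithm

## 1. Introduction

An instance of the single-demand facility location (SDFL) problem consists of a demand $D>0$ and a set $F$ of $n$ facilities. Facility $i$ costs $f_i\ge0$ to open, and can then ship up to $u_i>0$ units at a price of $c_i\ge0$ each. A *solution* is a vector $x$ with $0\le x_i\le u_i$ and $\sum_i x_i=D$. It *opens* the facilities with $x_i>0$, and its cost is

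$$C_f(x)=\sum_{i:\,x_i>0}(f_i+c_ix_i).$$

We assume throughout that $\sum_i u_i\ge D$, so that a solution exists, and write OPT for the least cost. Running times count arithmetic operations and comparisons.

When all $c_i=0$, this is the min-knapsack problem. For that case, Csirik et al. [5] proved a ratio of 2 for a greedy algorithm of Gens and Levner [8], and a ratio of $3/2$ for a refinement. Görtz and Klose [9] adapted the greedy approach to SDFL, under the name single-sink fixed-charge transportation. Cheung and Williamson [4] gave greedy algorithms $G_k$ for SDFL with ratio $\frac{k+1}{k}$ and running time $O(n^k\log n)$. Other algorithms use heavier tools: flow-cover inequalities lead to 2-approximations [2, 3], and dynamic programming leads to a fully polynomial-time approximation scheme [11].

In this note we reprove the theorem of Cheung and Williamson. Their proof, the only earlier one we know, divides the facilities into alternating blocks and first establishes a 2-approximation. It then passes from ratio $\frac{k}{k-1}$ to ratio $\frac{k+1}{k}$ in two cases, by comparing an opening cost with $\mathrm{OPT}/k$. We instead fix one competing solution and follow its additive advantage over the algorithm. The advantage passes undiminished to a recursive call, and each level of the recursion exhibits a new opening cost at least as large. This removes the blocks, the separate 2-approximation theorem, the threshold and its two cases, the optima of the modified instances, and the calculation with ratios. It also gives a sharper conclusion: the error is at most the $k$th largest opening cost in an optimal solution.

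Several ingredients are due to others. Lemma 1 combines Balinski's linearization of fixed charges [1] with Dantzig's fractional greedy rule [6]. The same estimate is used in [4], where, as here, it is applied at the first big facility of the competing solution. Bounding an error by the $k$th largest term of an optimum is familiar from partial enumeration [10]. The closest counting argument we know is that of Encz, Mastrolilli and Vercesi [7]. They bound the number of inclusions along a branch-and-bound path for maximum knapsack by showing that each included item is valuable.

## 2. The greedy algorithms of Cheung and Williamson

We first recall the algorithms of [4]. Let $\rho_i=c_i+f_i/u_i$. Algorithm $G_k$ scans the facilities in nondecreasing order of $\rho_i$, with ties broken by any fixed rule. It maintains a residual demand $R$, initially $D$, and treats each facility $p$ as follows.

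- If $u_p<R$, then $p$ is *small*. It is filled to capacity, and $R$ decreases by $u_p$.
- If $u_p\ge R$, then $p$ is *big*. The algorithm records the solution in which the earlier small facilities are full and $p$ ships $R$. If $k>1$, it also records the output of $G_{k-1}$ on the whole instance with $f_p$ changed to $0$. The scan then continues with $p$ empty and $R$ unchanged.

The output is a recorded solution of least cost $C_f$.

## 3. Greedy solutions on a subset of the facilities

### 3.1. Notation

Only the opening costs change during the recursion, so we write $G_k(f)$ for the output. Let $f^p$ be the vector $f$ with $f_p$ replaced by $0$, and let $u(A)=\sum_{i\in A}u_i$.

Suppose that $u(A)\ge D$. The *greedy solution on $A$* takes the facilities of $A$ in the order above and gives each as much of the unmet demand as it can hold. The last facility that it opens is called *critical*.

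### 3.2. The cost of a greedy solution

**Lemma 1.** *Let $x$ be the greedy solution on $A$, with critical facility $p$. If a solution $y$ opens only facilities of $A$, then $C_f(x)-C_f(y)\le f_p$.*

**Proof.** We have

$$C_f(x)-f_p\;\le\;\sum_{i\in A}\rho_ix_i\;\le\;\sum_{i\in A}\rho_iy_i\;\le\;C_f(y).$$

The first inequality holds because $x$ fills every facility it opens other than $p$, and $c_p\le\rho_p$. The last holds because $y_i\le u_i$. For the middle one, $x$ and $y$ have the same total, so the difference of the two sides is $\sum_{i\in A}(\rho_i-\rho_p)(y_i-x_i)$. Both factors are nonpositive for $i$ before $p$, and both are nonnegative for $i$ after $p$. □

## 4. Analysis of the polynomial-time approximation scheme

The scan of Section 2 can be written as the following loop.

> **Algorithm 1:** $G_k(f)$
>
> 1. Set $A\leftarrow F$.
> 2. While $u(A)\ge D$:
>    - record the greedy solution on $A$, and let $p$ be its critical facility;
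>    - if $k>1$, record $G_{k-1}(f^p)$;
>    - remove $p$ from $A$.
> 3. Return a recorded solution of least cost $C_f$.

Indeed, the facilities of $A$ that precede $p$ have total capacity less than $D$. They therefore stay full once $p$ is removed, and the filling resumes just after $p$, exactly as in the scan. So the successive critical facilities are the big facilities, and the two descriptions record the same solutions.

**Lemma 2.** *Let $k\ge1$, $f\ge0$ and $\Delta>0$. If a solution $y$ satisfies $C_f(G_k(f))-C_f(y)\ge\Delta$, then $y$ opens at least $k$ facilities $i$ with $f_i\ge\Delta$.*

**Proof.** We use induction on $k$. Since the output is a cheapest recorded solution,

$$C_f(z)-C_f(y)\ge\Delta\qquad\text{for every recorded solution } z. \tag{1}$$

The loop ends with $u(A)<D$, so it removes some facility that $y$ opens. Let $p$ be the first one. At the start of that iteration $A$ contains every facility that $y$ opens, so Lemma 1 and (1) give $f_p\ge\Delta$. For $k=1$ this is the claim.

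For $k>1$, the same iteration records $z=G_{k-1}(f^p)$. Setting $f_p$ to zero lowers the cost of $y$ by exactly $f_p$, and the cost of $z$ by at most $f_p$. Hence (1) gives $C_{f^p}(z)-C_{f^p}(y)\ge\Delta$. By induction, $y$ opens $k-1$ facilities $i$ with $f^p_i\ge\Delta$. None of them is $p$, because $f^p_p=0$, so together with $p$ they are the $k$ facilities required. □

**Theorem 3.** *For every integer $k\ge1$ and every feasible SDFL instance with $n$ facilities, $G_k$ runs in $O(n^k\log n)$ time and returns a solution of cost at most*

$$\mathrm{OPT}+\varphi_k\;\le\;\frac{k+1}{k}\,\mathrm{OPT}.$$

*Here $\varphi_k$ is the $k$th largest opening cost paid by any fixed optimal solution, or $0$ if that solution opens fewer than $k$ facilities.*

**Proof.** Let $\Delta=C_f(G_k(f))-\mathrm{OPT}$. If $\Delta>0$, then Lemma 2 applied to the optimal solution gives $\Delta\le\varphi_k$. Since $k\varphi_k\le\mathrm{OPT}$, the cost bound follows.

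For the running time we may assume $n\ge2$. Each call makes at most $n$ recursive calls, so there are at most $1+n+\dots+n^{k-1}\le2n^{k-1}$ calls in all. A call sorts once and performs the scan of Section 2. By keeping the total cost of the small facilities seen so far, it prices each greedy solution in constant time, and it writes out only the cheapest. Preparing the input of a recursive call and pricing its output take $O(n)$ time, which we charge to that recursive call. Thus each call accounts for $O(n\log n)$ time, and the total is $O(n^k\log n)$. □
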